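# A short proof that enhanced linear effects models are identifiable from perturbations of at most three genes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** An enhanced linear effects model (LEM) describes a signaling network as a transitively closed directed acyclic graph whose nodes make nonzero contributions, of either sign, to a measured phenotype. Tiuryn and Szczurek (2019) proved that the experiments targeting at most three genes identify such a model. The difficulty is that contributions of opposite sign can cancel.

**Results:** We derive their theorem from an explicit edge test. There is an edge from $a$ to $b$ exactly when, for every gene $x$, targeting $\{a,b,x\}$ has the same expected effect as targeting $\{a,x\}$. The proof of the test takes a few lines and rests on the choice of one node. We also prove the other parts of their identifiability theorem, including that single and double perturbations suffice for networks of at most five nodes. No earlier result is assumed.

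## 1 Introduction

Silencing a gene in a signaling network also inactivates the genes downstream of it. If $b$ lies downstream of $a$, silencing both should therefore look the same as silencing $a$ alone. Ordering genes by comparing double with single perturbations is the classical idea of epistasis analysis (Avery and Wasserman, 1992).

Linear effects models (LEMs), introduced by Szczurek and Beerenwinkel (2016), take the expected phenotype to be the sum of the contributions of all inactivated genes. Those authors showed that single and double perturbations identify the model when the contributions are positive. In that setting, adding the target $b$ to the target $a$ raises the expected phenotype unless $b$ is already inactivated.

Tiuryn and Szczurek (2019) allowed contributions of both signs. The genes newly inactivated by $b$ may then contribute zero in total, which imitates an edge from $a$ to $b$. Their main theorem states that triple perturbations restore identifiability. They also showed that pairs suffice for up to five nodes, but not for six. Their approach associates a linear system with two competing graphs, rewrites it in terms of intersections of downstream sets, and shows that every solution has a zero coordinate.

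A second route passes through tensors. Kivva *et al.* (2021) recover a hidden bipartite graph with positive node weights by converting weights of unions into weights of intersections and decomposing a third-order tensor. For a LEM, the corresponding tensor has linearly independent factors. Its decomposition is therefore unique by the theorems of Jennrich (in Harshman, 1970) and Kruskal (1977); see also Lovitz and Petrov (2021). On this route the work is done by the uniqueness theorem, and the factors must still be matched to the genes.

Here, we argue directly in one graph. If $b$ is not downstream of $a$, take a most downstream gene $x$ among those inactivated by $b$ but not by $a$. Adding $x$ to the target $a$ inactivates exactly one new gene, while adding it to the targets $a,b$ inactivates none. A single nonzero contribution cannot cancel, and this proves the main theorem.

Section 2 states the results, and Section 3 proves the theorem on triples and deduces identifiability. Section 4 gives a separate argument for small networks.

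## 2 Enhanced linear effects models

Let $G$ be a transitively closed directed acyclic graph (DAG) on $V=\{1,\dots,n\}$. For $a\in V$ and $X\subseteq V$, put

$$G_a=\{a\}\cup\{b : a\to_G b\},\qquad G_X=\bigcup_{a\in X}G_a .$$

Thus $G_X$ is the set of genes perturbed when $X$ is targeted. A node $a$ is a *leaf* if $G_a=\{a\}$. We use two properties of $G$.

**(P1)** If $b\in G_a$, then $G_b\subseteq G_a$. This is transitivity.

**(P2)** Every nonempty $U\subseteq V$ has a *lowest* node, meaning a node $x$ with $G_x\cap U=\{x\}$. Otherwise one could follow edges inside $U$ forever and would close a cycle.

A vector $\beta\in\mathbb R^n$ is *admissible* if none of its entries is zero. The *weight* of $U\subseteq V$ is $\beta(U)=\sum_{g\in U}\beta_g$. A *LEM* is a triple $(G,\beta,c)$ with $G$ as above, $\beta$ admissible and precision $c>0$. The mean effect of targeting $X$ is

$$\mu(X)=\beta(G_X). \tag{1}$$

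We write $\mu(a,b,x)$ for $\mu(\{a,b,x\})$, and similarly for fewer arguments. Arguments may coincide, so that $\mu(a,b,a)=\mu(a,b)$.

The design $E^{(k,n)}$ has one experiment for each nonempty $X\subseteq V$ with $|X|\le k$. Its *design matrix* $S$ has the indicator vectors of the sets $G_X$ as rows. The data follow the distribution

$$Y\sim N(S\beta,\;c^{-1}I), \tag{2}$$

and the entries of $S\beta$ are the means (1).

### 2.1 Recovering the network structure

The following test reads the graph off the means.

**Proposition 1.** *In every LEM, for distinct nodes $a$ and $b$,*

$$a\to_G b\quad\Longleftrightarrow\quad \mu(a,b,x)=\mu(a,x)\ \text{ for all }x\in V. \tag{3}$$

### 2.2 Model identifiability

Two transitively closed DAGs $G,H$ on $V$ are *$k$-distinguishable* if there are no admissible $\beta,\gamma$ with $\beta(G_X)=\gamma(H_X)$ for all $X$ of size at most $k$. The next example, which follows Example 1 of Tiuryn and Szczurek (2019), shows that triples are needed in general.

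**Example 1.** Arrange six nodes in the layers $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, and let $\beta=\gamma=(1,1,-1,-1,1,1)$. Let $G$ have all edges from later to earlier layers, and let $H$ be its reversal. In both models, every single target and every pair from different layers has mean $1$. The pairs forming the three layers have means $2,0,2$ in both. Hence $G$ and $H$ are not 2-distinguishable. The triple $\{1,5,6\}$ has mean $2$ in the first model and $1$ in the second.

The following four theorems are due to Tiuryn and Szczurek (2019), whose numbering we keep. Theorem 1 is the main combinatorial statement, and Theorem 4 gives its statistical form.

**Theorem 1.** *For every $n$, any two different transitively closed DAGs on $V$ are 3-distinguishable.*

**Theorem 2.** *If $n\le5$, any two different transitively closed DAGs on $V$ are 2-distinguishable.*

**Theorem 3.** *For every transitively closed DAG on $V$ and every $k\ge1$, the design matrix of $E^{(k,n)}$ has rank $n$.*

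A LEM is *identifiable* from a design if no other LEM on $V$ has the same likelihood as a function of $Y$, that is, the same distribution (2). Likelihoods have to be compared as functions. At one fixed value of $Y$, even the one-node models with contributions $Y+t$ and $Y-t$ and equal precision have the same likelihood.

**Theorem 4.** *Every LEM is identifiable from $E^{(3,n)}$, and also from $E^{(2,n)}$ if $n\le5$. If arbitrary loopless directed graphs are allowed, with perturbations propagating along directed paths, then a model whose graph is not transitively closed or not acyclic is not identifiable from any design.*

## 3 Identifiability from triple perturbations

**Proof of Proposition 1.** If $a\to_G b$, then $G_b\subseteq G_a$ by (P1). Targeting $\{a,b,x\}$ and targeting $\{a,x\}$ therefore perturb the same genes.

Otherwise $G_b\setminus G_a$ contains $b$, so it has a lowest node $x$. By (P1) we have $G_x\subseteq G_b$, and hence $G_x\setminus G_a=\{x\}$. These two relations give

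$$\mu(a,b,x)=\mu(a,b),\qquad \mu(a,x)=\mu(a)+\beta_x. \tag{4}$$

Since $\beta_x\ne0$, either $\mu(a,b,x)\ne\mu(a,x)$ or $\mu(a,b)\ne\mu(a)$. So the equality in (3) fails at the node $x$ or at the node $a$. ∎

**Proof of Theorem 1.** The right-hand side of (3) involves only sets of at most three targets. Two models with the same means on these sets therefore have the same edges. ∎

**Proof of Theorem 3.** For any $\beta\in\mathbb R^n$, Equation (1) gives

$$\beta_a=\mu(a)-\sum_{b:\;a\to_G b}\beta_b. \tag{5}$$

Applied from the leaves upwards, this recovers $\beta$ from $S\beta$. Hence $S$ is injective and has rank $n$. ∎

**Proof of Theorem 4.** The distribution (2) determines $c$ and the means. Under $E^{(3,n)}$, the means determine $G$ by (3), and then $\beta$ by (5). For $n\le5$ and the design $E^{(2,n)}$, the graph is determined instead by Theorem 2, which is proved in Section 4.

For a general directed graph, $G_a$ is the set of nodes reachable from $a$, including $a$. A graph that is not transitively closed has the same sets $G_a$ as its transitive closure, so the two give the same distribution. If distinct nodes $a,b$ lie on a directed cycle, every $G_X$ contains both or neither. Replacing $(\beta_a,\beta_b)$ by $(\beta_a+t,\beta_b-t)$ for a small $t\ne0$ then gives another admissible vector with the same means. ∎

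## 4 Identifiability of small networks from double perturbations

**Proof of Theorem 2.** Take a counterexample with $n\le5$ as small as possible. It consists of graphs $G\ne H$ and admissible vectors $\beta,\gamma$ that give the same means $\mu$ on all singletons and pairs. Put

$$K(x,y)=\mu(x)+\mu(y)-\mu(x,y)=\beta(G_x\cap G_y)=\gamma(H_x\cap H_y).$$

By (P1),

$$K(y,x)=K(x,x)\quad\text{whenever }x\in G_y\text{ or }x\in H_y. \tag{6}$$

By (P1) and (P2), every nonempty set $G_x\cap G_y$ contains a leaf of $G$, and likewise for $H$. Let $A$ and $B$ be the sets of leaves of $G$ and $H$. For $a\in A$ and $b\in B$,

$$K(a,x)=\begin{cases}\beta_a&\text{if }a\in G_x,\\0&\text{otherwise,}\end{cases}\qquad K(b,x)=\begin{cases}\gamma_b&\text{if }b\in H_x,\\0&\text{otherwise.}\end{cases} \tag{7}$$

In particular, $K(x,x)\ne0$ for $x\in A\cup B$, and $K(x,y)=0$ for distinct leaves $x,y$ of the same graph.

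A common leaf would, by (7), have the same contribution and the same incoming edges in both models. Deleting it would change each remaining mean equally in the two models and leave the graphs different, giving a smaller counterexample. Hence $A\cap B=\emptyset$.

Call $a\in A$ and $b\in B$ *partners* if $K(a,b)\ne0$. By (7), this is equivalent to $a\in G_b$, and also to $b\in H_a$, and it implies $\beta_a=\gamma_b$. Every leaf has a partner, because $G_b$ contains a leaf of $G$ and $H_a$ contains a leaf of $H$.

*Case 1: some leaf has exactly one partner.* By symmetry, let this leaf be $a\in A$, with partner $b$. We claim that for every partner $p$ of $b$ there are a node $x\notin A\cup B$ and a partner $q$ of $b$ such that

$$K(a,x)=K(p,x)=0\ne K(q,x). \tag{8}$$

The set $H_a\cap H_p$ contains $b$ and at least one other node. Indeed, if $p=a$ it contains $a$, and if $p\ne a$ its weight is $K(a,p)=0\ne\gamma_b$. Let $x$ be a lowest node of $(H_a\cap H_p)\setminus\{b\}$ in $H$, so that $H_x\subseteq\{b,x\}$. The set $H_x$ contains a leaf of $H$, and $b$ is the only such leaf in $H_a$. Thus $H_x=\{b,x\}$, and (6) gives

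$$K(a,x)=K(p,x)=K(x,x)=\gamma_b+\gamma_x .$$

By (7), this number is either $0$ or $\beta_a=\gamma_b$. Since $\gamma_x\ne0$, it is $0$, and so $x\notin A\cup B$. Finally, $K(b,x)=\gamma_b\ne0$, so $G_b\cap G_x$ is nonempty and contains some $q\in A$. This $q$ is a partner of $b$ with $K(q,x)\neq0$, which proves the claim.

Apply the claim with $p=a$ to obtain $x,q$, and then with $p=q$ to obtain $x',q'$. By (8), the nodes $a,q,q'\in A$ are distinct. Also $x\ne x'$, since $K(q,x)\ne0=K(q,x')$. Together with $b\in B$ these are six different nodes, a contradiction.

*Case 2: every leaf has at least two partners.* Then $|A|,|B|\ge2$. Since $n\le5$, we may assume by symmetry that $A=\{a,a'\}$. Choose distinct $b,b'\in B$. Each is a partner of both $a$ and $a'$, so

$$\beta_a=\beta_{a'}=\gamma_b=\gamma_{b'}=t\ne0 .$$

The set $G_b\cap G_{b'}$ contains no node $y\in B$. Otherwise (6) would give $K(b,y)=K(b',y)=K(y,y)\ne0$, although $y$ differs from one of $b,b'$. The set contains $a,a'$ and has weight $K(b,b')=0\neq 2t$, so it contains a further node $x\notin A\cup B$. It follows that

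$$V=\{a,a',b,b',x\},\qquad B=\{b,b'\},\qquad G_b\cap G_{b'}=\{a,a',x\},\qquad \beta_x=-2t .$$

The same argument with the graphs exchanged gives $H_a\cap H_{a'}=\{b,b',x\}$.

Now $G_x$ contains a leaf of $G$, say $a$. Since $x\in H_a$, Equations (6) and (7) give $K(x,x)=K(a,x)=t$. On the other hand, $\{a,x\}\subseteq G_x\subseteq\{a,a',x\}$, so $K(x,x)=\beta(G_x)$ is $-t$ or $0$. This contradicts $t\ne0$. ∎

## 5 Discussion and conclusions

The theorem on triple perturbations reduces to the two identities (4). The proof needs no system of equations for a pair of graphs, no passage from unions to intersections, no induction on the network and no uniqueness theorem for tensors. It also explains why three targets are enough: two name the edge in question, and the third isolates a single contribution.

Our comparison with the original proof rests on the account in the main text of Tiuryn and Szczurek (2019), as their supplementary proofs were not available to us. We know of no later proof written for this theorem, and of no earlier statement of the test (3).

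The argument is constructive. Given exact means, (3) and (5) recover the graph and the contributions in $O(n^3)$ arithmetic operations and comparisons. The test also tolerates small errors. Consider

$$\Delta(a,b,x)=\mu(a,x)-\mu(a)-\mu(a,b,x)+\mu(a,b).$$

If $a\to_G b$, this vanishes for all $x$. Otherwise, by (4), it equals $\beta_x$ for some $x$. Suppose that all $|\beta_g|\ge\delta>0$ and that every mean is known with error less than $\delta/8$. Then $a\to_G b$ holds exactly when the estimate of $|\Delta(a,b,x)|$ is below $\delta/2$ for every $x$. This guarantee, like the theorem itself, assumes that the targets of each experiment are known and that the contributions add.
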